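\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\textbf{The limiting spectral distribution for functions of an i.i.d.\ field: a direct proof}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

Key words: random matrices, stationary random fields, spectral density, Stieltjes transform, quadratic vector equation.

Mathematics Subject Classification (2020): 60B20, 60F15, 60G60.

\begin{center}
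\bigskip\textbf{Abstract}
\end{center}

Fill the lower triangle of a symmetric matrix from a stationary random field that is centered, square integrable and a function of i.i.d.\ variables. Suppose that the covariance is unchanged when the two coordinates are exchanged. C.~Peligrad and M.~Peligrad showed that the eigenvalue distribution of the normalized matrix converges almost surely, and they identified the limit by an equation involving the spectral density. We give a short proof of their theorem under the same hypotheses, so long memory is allowed. The equation is obtained from the resolvent of the matrix itself, by showing that every weak limit point of its expected Fourier symbol is a solution. The proof uses no Gaussian comparison, no earlier limit theorem for random matrices, and no existence or stability theory for the equation.

\section{Introduction}

This paper concerns the eigenvalues of large symmetric matrices whose entries come from a stationary random field. Khorunzhy and Pastur \cite{KP} found the equation for the limiting distribution when the field is Gaussian with summable covariances. Anderson and Zeitouni \cite{AZ} treated dependence of finite range by the method of moments. Chakrabarty \textit{et al.} \cite{CHS} used moments to prove that a limit exists for every Gaussian field with a spectral density. For square integrable functions of i.i.d.\ variables, Banna \textit{et al.} \cite{BMP} reduced the problem to the Gaussian one by blocking and Lindeberg's method. Peligrad and Peligrad \cite{PP} then described the limit for these fields with no summability assumption.

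The proof in \cite{PP} has three layers. The first is the universality theorem of \cite{BMP}. The second is the Gaussian theorem of \cite{KP}, as adapted in \cite{BMP} to matrices filled from one triangle. The third is a continuity theorem for the solution of the equation as its kernel varies in $\mathbb{L}_1$.

Later papers obtain much finer conclusions from stronger hypotheses. Che \cite{Che}, Ajanki \textit{et al.} \cite{AEK2} and Erd\H{o}s \textit{et al.} \cite{EKS} prove local laws, assuming moments of all orders and decay of the dependence. Banna \textit{et al.} \cite{BDM} compare the whole spectrum with that of a Gaussian matrix, for bounded entries with exponentially decaying dependence. To reach the setting of \cite{PP} from such results, one still has to approximate the field and to handle a kernel that is merely integrable.

Our proof needs none of the three layers. We evaluate the quadratic form of the resolvent on plane waves. This gives a bounded function of the frequency, which we call the symbol. Bounded functions have weak limit points, and the equation, once its denominator is cleared, is preserved under weak limits for every integrable kernel. It is therefore enough to check that the symbol satisfies the equation approximately against each exponential, and that there is at most one solution. Existence of the solution and convergence to it then follow together. Apart from textbook analysis and probability, we quote only the ergodic theorem and the bounded differences inequality.

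Several of the tools are borrowed. The approximation by a field of finite range, controlled by the ergodic theorem and the Cauchy--Schwarz inequality, follows \cite{BMP}. The use of a frequency variable goes back to \cite{KP}; see also \cite{AZ,Che}. Lemma \ref{local} is a simple case of the approximate integration by parts of Khorunzhy \textit{et al.} \cite{KKP}, which was developed for correlated entries in \cite{EKS}. We prove it with the nested neighborhoods of Stein's method (see \cite{CS}). Lemma \ref{unique} combines the Cauchy--Schwarz argument on imaginary parts of Silverstein and Bai \cite{SB} with the symmetry of the kernel, which Ajanki \textit{et al.} \cite{AEK1} exploit in a similar way for bounded kernels. Our contribution is the weak compactness argument, together with forms of these tools that require only an integrable kernel.

Section 2 states the theorems and Section 3 proves them. Section 4 illustrates them on linear and nonlinear fields.

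\section{Results}

We begin with notation. We write $e(t)=\exp(2\pi\mathrm{i}t)$, $\Cp$ for the open upper half-plane, $\lambda$ for Lebesgue measure, and $\|\cdot\|_r$ for the $\mathbb{L}_r$-norm. Integrals in $x$ and $y$ are over $[0,1]$. For a complex matrix $A$ of order $n$, $\|A\|$ is the operator norm, and
\[
\tr A=\frac1n\sum_{j=1}^nA_{jj},\qquad |A|_2=(\tr A^*A)^{1/2}.
\]
If $A$ is real and symmetric, $F^A$ is the empirical distribution function of its eigenvalues. Its Stieltjes transform is $S_A(z)=\tr(A-zI)^{-1}$, $z\in\Cp$. Weak convergence of distributions is denoted by $\Rightarrow$.

Let $(\xi_a)_{a\in\Z^2}$ be i.i.d.\ real random variables, let $\varphi:\mathbb{R}^{\Z^2}\to\mathbb{R}$ be measurable, and suppose that
\begin{equation}
X_{k,\ell}=\varphi\big(\xi_{k-u,\ell-v};\,(u,v)\in\Z^2\big),\qquad
\E X_{0,0}=0,\qquad \sigma=\|X_{0,0}\|_2<\infty. \label{field}
\end{equation}
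Let $f$ be the spectral density of this field on $[0,2\pi]^2$, and put $b(x,y)=(2\pi)^2f(2\pi x,2\pi y)$. Thus $b$ is a nonnegative integrable Borel function and
\begin{equation}
\gamma_{k,\ell}=\E(X_{0,0}X_{k,\ell})=\iint e(kx+\ell y)\,b(x,y)\dd x\dd y. \label{density}
\end{equation}
As in \cite{PP}, we list the spectral density among the hypotheses, although by \cite{LP} every field (\ref{field}) has one. The symmetric matrix $\X_n$ is given by
\begin{equation}
(\X_n)_{ij}=(\X_n)_{ji}=n^{-1/2}X_{i,j},\qquad 1\le j\le i\le n. \label{matrix}
\end{equation}
The following is Theorem 1 of \cite{PP}.

\begin{theorem}\label{main}
Let $(X_{k,\ell})$ satisfy (\ref{field}) and (\ref{density}), and suppose that $\gamma_{k,\ell}=\gamma_{\ell,k}$ for all $k,\ell$. Then $F^{\X_n}\Rightarrow F$ almost surely, where $F$ is a nonrandom distribution function with Stieltjes transform
\begin{equation}
S(z)=\int g(x,z)\dd x,\qquad z\in\Cp. \label{eq0}
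\end{equation}
Here, for every $x\in[0,1]$, the function $g(x,\cdot)$ is analytic on $\Cp$ and
\begin{equation}
\im g(x,z)>0,\qquad |g(x,z)|\le(\im z)^{-1}. \label{eq1}
\end{equation}
There is a set $J\subset[0,1]$ with $\lambda(J)=1$ such that, for all $x\in J$ and $z\in\Cp$,
\begin{equation}
g(x,z)=-\Big(z+\int b(x,y)g(y,z)\dd y\Big)^{-1}. \label{eq2}
\end{equation}
For each $z$, relations (\ref{eq1}) and (\ref{eq2}) determine the measurable function $g(\cdot,z)$ almost everywhere. In particular they determine $S$.
\end{theorem}

The same argument gives Theorem 2 of \cite{PP}, which requires no symmetry of the covariance.

\begin{theorem}\label{second}
Let $(X_{k,\ell})$ satisfy (\ref{field}) and (\ref{density}), and let $(\X'_n)_{ij}=n^{-1/2}(X_{i,j}+X_{j,i})$ for $1\le i,j\le n$. Then the conclusions of Theorem \ref{main} hold for $\X_n'$, with $b$ replaced by $b'(x,y)=b(x,y)+b(y,x)$.
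\end{theorem}

\begin{remark}
In Proposition 4 of \cite{PP}, uniqueness is argued by a contraction in the supremum norm with constant $(\im z)^{-2}\iint b$. The constant that the estimate actually provides is $(\im z)^{-2}\sup_x\int b(x,y)\dd y$, which can be infinite (see Section 4.1). Lemma \ref{unique} below covers this case as well.
\end{remark}

\section{Proofs}

We first prove three lemmas, which are independent of one another. Until the last step of the proof of Theorem \ref{main}, the point $z\in\Cp$ is fixed and $\eta=\im z$. The hypothesis $\gamma_{k,\ell}=\gamma_{\ell,k}$ means that $b(x,y)=b(y,x)$ almost everywhere.

\subsection{Preliminary considerations}

1. \textbf{Standard facts}

\medskip

The resolvents $R=(W-zI)^{-1}$ and $R'=(W'-zI)^{-1}$ of real symmetric matrices satisfy
\begin{equation}
\|R\|\le\eta^{-1},\qquad R-R'=R'(W'-W)R. \label{res}
\end{equation}
For any four matrices, the Cauchy--Schwarz inequality gives
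\begin{equation}
|\tr(UAVB)|\le|U|_2\,|V|_2\,\|A\|\,\|B\|. \label{cs}
\end{equation}
We shall also use two classical theorems.

\medskip

\textbf{Fact A} (Wiener's ergodic theorem; see \cite[Chapter 6]{Kr}). \textit{If $U_{k,\ell}=\psi(\xi_{k-u,\ell-v};(u,v)\in\Z^2)$ is integrable, then $n^{-2}\sum_{k,\ell=1}^nU_{k,\ell}\to\E U_{0,0}$ almost surely.}

\medskip

\textbf{Fact B} (bounded differences \cite{McD}). \textit{Let $Z$ be a real measurable function of finitely many independent variables. If a change in the variable of index $a$ alone alters $Z$ by at most $c_a$, then $\mathbb{P}(|Z-\E Z|\ge t)\le2\exp(-2t^2/\sum_ac_a^2)$ for $t>0$.}

\bigskip

2. \textbf{The equation in weak form}

\medskip

Put $\cB h(x)=\int b(x,y)h(y)\dd y$, so that $\cB$ maps $\mathbb{L}_\infty$ into $\mathbb{L}_1$. Let
\[
\cH=\{h\in\mathbb{L}_\infty[0,1]:\ |h|\le\eta^{-1}\text{ and }\im h\ge0\text{ a.e.}\}.
\]
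We give $\cH$ the weak-$*$ topology: $h_n\to h$ means that $\int\psi h_n\to\int\psi h$ for all $\psi\in\mathbb{L}_1$. By the Banach--Alaoglu theorem, $\cH$ is compact. Since trigonometric polynomials are dense in $\mathbb{L}_1$, its topology is given by the metric
\[
\rho(h,h')=\sum_{p\in\Z}2^{-|p|}\Big|\int e(px)\big(h(x)-h'(x)\big)\dd x\Big|.
\]
For $p\in\Z$ define
\[
\Phi_p(h)=\int e(px)\big(1+zh(x)\big)\dd x+\iint e(px)\,b(x,y)\,h(x)h(y)\dd x\dd y.
\]

\begin{lemma}\label{unique}
Each $\Phi_p$ is bounded and uniformly continuous on $(\cH,\rho)$. If $h\in\cH$ and $\Phi_p(h)=0$ for all $p$, then
\begin{equation}
h=-(z+\cB h)^{-1}\quad\text{a.e.} \label{qve}
\end{equation}
Equation (\ref{qve}) has at most one solution in $\cH$.
\end{lemma}

\textbf{Proof.} If $h_n\to h$ in $\cH$, the functions $h_n(x)h_n(y)$ are uniformly bounded, and their Fourier coefficients tend to those of $h(x)h(y)$. Hence they converge against every integrable function on $[0,1]^2$, and in particular against $e(px)b(x,y)$. So $\Phi_p$ is continuous on a compact metric space, which gives the first claim. The numbers $\Phi_p(h)$ are the Fourier coefficients of the integrable function $1+h\,(z+\cB h)$, which gives the second.

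Let $h_1,h_2\in\cH$ solve (\ref{qve}); both are nonzero almost everywhere. Subtracting the equations $-1/h_r=z+\cB h_r$, and taking their imaginary parts, we get
\[
h_1-h_2=h_1h_2\,\cB(h_1-h_2),\qquad \frac{\im h_r}{|h_r|^2}=\eta+\cB\im h_r .
\]
Set $d=|h_1-h_2|$ and $u=(\im h_1\im h_2)^{1/2}$. The first identity gives $d\le|h_1h_2|\,\cB d$. The second, with the Cauchy--Schwarz inequality, gives
\[
\eta+\cB u\le(\eta+\cB\im h_1)^{1/2}(\eta+\cB\im h_2)^{1/2}=\frac{u}{|h_1h_2|}.
\]
Multiplying the two inequalities, we obtain $\eta d+d\,\cB u\le u\,\cB d$. The integrals $\int d\,\cB u$ and $\int u\,\cB d$ are finite because $d$ and $u$ are bounded, and they are equal because $b$ is symmetric. Hence $d=0$ a.e. \hfill$\square$

\bigskip

3. \textbf{Symbols and the covariance}

\medskip

Let $v_x$ be the unit vector $n^{-1/2}(e(jx))_{1\le j\le n}$. The \textit{symbol} of a matrix $A$ is
\[
\widehat A(x)=v_x^*Av_x=\frac1n\sum_{j,k}A_{jk}\,e((k-j)x).
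\]
Clearly $|\widehat A|\le\|A\|$. If $R$ is the resolvent of a real symmetric matrix, then $\widehat R(x)$ is the Stieltjes transform of a probability measure, by the spectral theorem, so $\widehat R\in\cH$. Also $\widehat R(-x)=\widehat R(x)$, because $R$ equals its transpose.

Let $T_p$ be the shift matrix, $(T_p)_{jk}=\mathbf{1}_{\{k=j+p\}}$. Then $\|T_p\|\le1$, and $T_pv_x$ is the vector $e(px)v_x$ with at most $|p|$ coordinates replaced by zero. From this and the definition of the symbol,
\begin{equation}
\tr(AT_p)=\int e(px)\widehat A(x)\dd x,\qquad
\big|\widehat{AT_p}(x)-e(px)\widehat A(x)\big|\le\|A\|\sqrt{|p|/n}. \label{shift}
\end{equation}

With a random matrix $W$ we associate the bilinear form
\[
Q_W(A,B)=\E\tr(WAWB),
\]
defined on nonrandom matrices $A,B$. When its arguments are random, we mean this same nonrandom form evaluated at them. The next lemma connects the matrix with the spectral density.

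\begin{lemma}\label{cov}
As $n\to\infty$, uniformly over matrices with $\|A\|,\|B\|\le1$,
\[
Q_{\X_n}(A,B)=\iint b(x,y)\,\widehat B(x)\widehat A(-y)\dd x\dd y+o(1).
\]
\end{lemma}

\textbf{Proof.} Let $M=M(x,y)$ have entries $M_{ij}=M_{ji}=n^{-1/2}e(ix+jy)$ for $j\le i$, and let $\overline M$ be its entrywise conjugate. By (\ref{density}),
\begin{equation}
\E\big((\X_n)_{ij}(\X_n)_{k\ell}\big)=\iint b\,M_{ij}\overline M_{k\ell}. \label{rep}
\end{equation}
So the error to be estimated is $D_n(b)$, where
\[
D_n(c)=\iint c(x,y)\Big(\tr(MA\overline MB)-\widehat B(x)\widehat A(-y)\Big)\dd x\dd y.
\]
Since $|M|_2=1$, inequality (\ref{cs}) gives $|D_n(c)|\le2\|c\|_1$ for every $n$. Now $D_n$ is linear, and $b$ is a limit in $\mathbb{L}_1$ of symmetric trigonometric polynomials. It therefore suffices to show that $D_n(c)=O(1/n)$, uniformly in $A$ and $B$, for each such polynomial $c$.

Put $c_{s,t}=\iint c(x,y)e(sx+ty)\dd x\dd y$. Then $c_{s,t}=c_{t,s}$, and for some $m$ we have $c_{s,t}=0$ unless $|s|,|t|\le m$. If $|i-j|>2m$, then
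\begin{equation}
n\iint c\,M_{ij}\overline M_{k\ell}=c_{i-\ell,j-k}+c_{i-k,j-\ell}. \label{two}
\end{equation}
Indeed, by the symmetry of $c$, the left side equals the first term when $(i-j)(k-\ell)<0$ and the second term otherwise. In either case the remaining term is zero, since its two subscripts differ by $|i-j|+|k-\ell|>2m$.

For each $(i,j)$, both sides of (\ref{two}) are bounded and vanish for all but $O(1)$ pairs $(k,\ell)$. Only $O(n)$ pairs $(i,j)$ have $|i-j|\le2m$. Consequently
\[
\iint c\,\tr(MA\overline MB)=\frac1{n^2}\sum_{i,j,k,\ell}(c_{i-\ell,j-k}+c_{i-k,j-\ell})A_{jk}B_{\ell i}+O(1/n).
\]
The terms with $c_{i-\ell,j-k}$ add up to exactly $\iint c(x,y)\widehat B(x)\widehat A(-y)\dd x\dd y$. The others add up to
\[
\frac1{n^2}\sum_{|s|,|t|\le m}c_{s,t}\sum_{i,j}A_{j,i-s}B_{j-t,i},
\]
where entries with an index outside $\{1,\dots,n\}$ are read as zero. The inner sum has modulus at most $n|A|_2|B|_2\le n$, so this expression is $O(1/n)$. \hfill$\square$

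\bigskip

4. \textbf{Matrices with bounded, locally dependent entries}

\medskip

Consider real symmetric random matrices $W=W_n$ of order $n$ with centered entries. We call the sequence \textit{local} if there is a constant $K$, not depending on $n$, with the following properties. Each entry $W_{ij}$ is a function of $(\xi_a)_{a\in\Lambda_{ij}}$ bounded in modulus by $Kn^{-1/2}$, where $\Lambda_{ij}\subset\Z^2$ is a nonempty set of at most $K$ points. Each $a\in\Z^2$ belongs to $\Lambda_{ij}$ for at most $K$ pairs $(i,j)$.

\begin{lemma}\label{local}
Let $(W_n)$ be local, let $R=(W-zI)^{-1}$, and fix $p\in\Z$. Then
\begin{gather}
\tr(RT_p)-\E\tr(RT_p)\to0\quad\text{a.s.}, \label{conc}\\
\E\tr(WRT_p)+\E\,Q_W(R,RT_p)=O(n^{-1/2}). \label{ibp}
\end{gather}
\end{lemma}

\textbf{Proof.} All implied constants depend only on $K$ and $\eta$. Changing one variable $\xi_a$ turns $W$ into a matrix $W'$ that differs from it in at most $K$ entries, each by $O(n^{-1/2})$. By (\ref{res}), the effect on $\tr(RT_p)$ is
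\[
\tr\big((R-R')T_p\big)=\frac1n\sum_{k,\ell}(W'-W)_{k\ell}(RT_pR')_{\ell k}=O(n^{-3/2}).
\]
At most $Kn^2$ variables are involved, so Fact B applies to the real and imaginary parts with $\sum c_a^2=O(1/n)$. The Borel--Cantelli lemma gives (\ref{conc}).

To prove (\ref{ibp}), fix $(i,j)$. Let $\Lambda$ be the union of the sets $\Lambda_{k\ell}$ that meet $\Lambda_{ij}$. It contains $\Lambda_{ij}$ and has at most $K^3$ points. Put
\[
\cG=\sigma(\xi_a:a\notin\Lambda),\qquad W_0=\E(W\mid\cG),\qquad\Delta=W-W_0,\qquad R_0=(W_0-zI)^{-1}.
\]
At most $K^4$ entries of $\Delta$ are nonzero, so $\|\Delta\|=O(n^{-1/2})$.

For every $(k,\ell)$ we have $\E(W_{ij}W_{k\ell}\mid\cG)=\E(W_{ij}W_{k\ell})$. Indeed, if $\Lambda_{k\ell}$ meets $\Lambda_{ij}$, the product is independent of $\cG$. If it does not, $W_{ij}$ is independent of $\sigma(W_{k\ell})\vee\cG$ and both sides vanish. Since also $\E(W_{ij}\mid\cG)=0$, it follows that
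\[
\E(W_{ij}\Delta\mid\cG)=\E(W_{ij}W)=:C^{ij}.
\]
In particular, the nonrandom matrix $C^{ij}$ has norm $O(1/n)$.

By (\ref{res}), $R=R_0+O(n^{-1/2})$ and $R=R_0-R_0\Delta R_0+O(1/n)$ in operator norm. We multiply the second expansion by $W_{ij}$ and condition on $\cG$. As $R_0$ is $\cG$-measurable,
\[
\E(W_{ij}R\mid\cG)=-R_0C^{ij}R_0+O(n^{-3/2})=-RC^{ij}R+O(n^{-3/2}).
\]
Now take expectations, multiply on the right by $T_p$, take the $(j,i)$ entry, and sum over $i,j$. After division by $n$, this reads
\[
\E\tr(WRT_p)=-\frac1n\,\E\sum_{i,j}(RC^{ij}RT_p)_{ji}+O(n^{-1/2}).
\]
This is (\ref{ibp}), because $Q_W(A,B)=n^{-1}\sum_{i,j}(AC^{ij}B)_{ji}$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

Let $h_n$ be the symbol of $(\X_n-zI)^{-1}$. Both $h_n$ and $\E h_n$ belong to $\cH$. We show that $h_n$ is close to its mean and that it nearly solves the equation. Lemma \ref{unique} then forces it to converge.

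For each $\varepsilon>0$, choose a bounded centered function $Y_{0,0}$ of finitely many $\xi_a$ such that $\|X_{0,0}-Y_{0,0}\|_2\le\varepsilon$. To obtain one, condition $X_{0,0}$ on the variables in a large square, truncate, and subtract the mean. Let $(Y_{k,\ell})$ be the field of its translates, and build $\Y_n$ from it as in (\ref{matrix}). The sequence $(\Y_n)$ is local. We do not need the covariance of $(Y_{k,\ell})$ to be symmetric. Denote by $R$ the resolvent of $\Y_n$ and by $h_n^\varepsilon$ the symbol of $R$.

Put $\delta_n=|\X_n-\Y_n|_2$. With a constant large enough to serve for Theorem \ref{second} too, we have
\begin{equation}
\delta_n^2\le\frac4{n^2}\sum_{k,\ell=1}^n(X_{k,\ell}-Y_{k,\ell})^2,\qquad
|\X_n|_2^2\le\frac4{n^2}\sum_{k,\ell=1}^nX_{k,\ell}^2. \label{hs}
\end{equation}
Thus $\E\delta_n^2\le4\varepsilon^2$ and $\E|\X_n|_2^2\le4\sigma^2$, and Fact A gives $\limsup_n\delta_n\le2\varepsilon$ a.s. By (\ref{res}), (\ref{cs}) and (\ref{shift}), every Fourier coefficient of $h_n-h_n^\varepsilon$ has modulus at most $\eta^{-2}\delta_n$. Hence
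\begin{equation}
\rho(h_n,h_n^\varepsilon)\le3\eta^{-2}\delta_n,\qquad
\rho(\E h_n,\E h_n^\varepsilon)\le\E\rho(h_n,h_n^\varepsilon)\le6\eta^{-2}\varepsilon. \label{close}
\end{equation}

\medskip

\textbf{Step 1. We show that $\rho(h_n,\E h_n)\to0$ a.s.}

By (\ref{shift}) and (\ref{conc}), almost surely every Fourier coefficient of $h_n^\varepsilon-\E h_n^\varepsilon$ tends to zero. So $\rho(h_n^\varepsilon,\E h_n^\varepsilon)\to0$ a.s. Together with (\ref{close}), this gives $\limsup_n\rho(h_n,\E h_n)\le12\eta^{-2}\varepsilon$ a.s. Now let $\varepsilon\to0$ along a sequence.

\bigskip

\textbf{Step 2. We show that $\E\Phi_p(h_n)\to0$ for every $p$.}

Since $I+zR=\Y_nR$, the first part of (\ref{shift}) gives
\[
\int e(px)\big(1+zh_n^\varepsilon(x)\big)\dd x=\tr(\Y_nRT_p).
\]
Since $h_n^\varepsilon$ is even, Lemma \ref{cov} and the second part of (\ref{shift}) give
\[
\iint e(px)\,b(x,y)\,h_n^\varepsilon(x)h_n^\varepsilon(y)\dd x\dd y=Q_{\X_n}(R,RT_p)+o(1),
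\]
where the error is uniform over the sample space. By (\ref{cs}), for all $A$ and $B$,
\[
|Q_{\X_n}(A,B)-Q_{\Y_n}(A,B)|\le\|A\|\|B\|\,\E\big(\delta_n(2|\X_n|_2+\delta_n)\big)
\le4\varepsilon(2\sigma+\varepsilon)\|A\|\|B\|.
\]
We add the first two displays, replace $Q_{\X_n}$ by $Q_{\Y_n}$ using the third, and apply (\ref{ibp}) with $W=\Y_n$. The result is
\[
\limsup_n|\E\Phi_p(h_n^\varepsilon)|\le4\varepsilon(2\sigma+\varepsilon)\eta^{-2}.
\]
As $\Phi_p$ is bounded and uniformly continuous, (\ref{close}) and Markov's inequality show that $\sup_n\E|\Phi_p(h_n)-\Phi_p(h_n^\varepsilon)|\to0$ as $\varepsilon\to0$. The claim follows.

\bigskip

\textbf{Step 3. The symbols converge to a solution of (\ref{qve}).}

Since $\cH$ is compact, $(\E h_n)$ has limit points. Let $\E h_n\to h$ along a subsequence. By Step 1, $h_n\to h$ a.s.\ along the same subsequence. Bounded convergence and Step 2 then give $\Phi_p(h)=\lim\E\Phi_p(h_n)=0$ for every $p$. By Lemma \ref{unique}, $h$ solves (\ref{qve}) and is its only solution in $\cH$; call it $h^z$. All limit points therefore coincide, and along the full sequence
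\begin{equation}
\E h_n\to h^z,\qquad h_n\to h^z\ \text{a.s.},\qquad
S_{\X_n}(z)=\int h_n\to\int h^z\ \text{a.s.} \label{limit}
\end{equation}

\medskip

\textbf{Step 4. We let $z$ vary and construct $g$ and $F$.}

Let $J=\{x:\int b(x,y)\dd y<\infty\}$, so that $\lambda(J)=1$. For $x\in J$ put
\[
w(x,z)=\int b(x,y)h^z(y)\dd y=\lim_{n}\int b(x,y)\,\E\big(v_y^*(\X_n-zI)^{-1}v_y\big)\dd y.
\]
The second equality holds for every $z$ by (\ref{limit}). The functions under the limit are analytic in $z$ and bounded by $(\im z)^{-1}\int b(x,y)\dd y$. By Vitali's theorem, $w(x,\cdot)$ is analytic. Put $w(x,z)=0$ for $x\notin J$, and define
\[
g(x,z)=-\big(z+w(x,z)\big)^{-1}.
\]
Since $\im w\ge0$, the function $g(x,\cdot)$ is analytic and satisfies (\ref{eq1}) for every $x$. By (\ref{qve}), $g(\cdot,z)=h^z$ a.e. We may therefore replace $h^z$ by $g(\cdot,z)$ in the definition of $w$, which gives (\ref{eq2}) for all $x\in J$ and all $z$. Conversely, any measurable function of $x$ satisfying (\ref{eq1}) and (\ref{eq2}) almost everywhere is a solution of (\ref{qve}) in $\cH$, so it equals $h^z$ a.e.

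Define $S$ by (\ref{eq0}). It is continuous by dominated convergence. By (\ref{limit}), (\ref{hs}) and Fact A, there is an event of probability one on which $S_{\X_n}\to S$ on a countable dense subset of $\Cp$ and the second moments $|\X_n|_2^2$ of $F^{\X_n}$ are bounded. On this event $(F^{\X_n})$ is tight, and each of its weak limit points has Stieltjes transform $S$. A distribution is determined by its Stieltjes transform. Hence there is a single nonrandom limit $F$, and $F^{\X_n}\Rightarrow F$ a.s. \hfill$\square$

\bigskip

\textbf{Proof of Theorem \ref{second}.}

The kernel $b'$ is symmetric, so Lemma \ref{unique} applies to it. In the proof of Lemma \ref{cov}, take
\[
M_{ij}=(2n)^{-1/2}\big(e(ix+jy)+e(jx+iy)\big).
\]
Expanding the product shows that (\ref{two}) now holds for all indices and every symmetric integrable $c$. The choice $c=b'$, for which $c_{s,t}=\gamma_{s,t}+\gamma_{t,s}$, gives (\ref{rep}) for $\X_n'$ and $b'$. Since $|M|_2^2\le2$, we have $|D_n(c)|\le3\|c\|_1$. So Lemma \ref{cov} holds for $\X_n'$ and $b'$.

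The matrices with entries $n^{-1/2}(Y_{i,j}+Y_{j,i})$ form a local sequence, and (\ref{hs}) remains true for the new matrices. Steps 1--4 use no other property of the model. \hfill$\square$

\section{Examples}

In this section the variables $\xi_a$ have mean zero and variance one. Both classes of fields below are considered in \cite{BMP,PP}.

\subsection{Linear processes}

Let $X_{k,\ell}=\sum_{u,v}a_{u,v}\xi_{k-u,\ell-v}$, with real square summable coefficients. Then
\[
b(x,y)=\Big|\sum_{u,v}a_{u,v}\,e(ux+vy)\Big|^2.
\]
Theorem \ref{second} always applies, and Theorem \ref{main} applies if $a_{u,v}=a_{v,u}$.

For a case with long memory, let $t(x)=|\sin\pi x|^{-\alpha}$ with $0<\alpha<1$. Take $a_{u,v}=a_ua_v$, where the $a_u$ are the Fourier coefficients of $t^{1/2}$. Then $b(x,y)=t(x)t(y)$, and for $0<x<1$,
\[
g(x,z)=-\big(z+t(x)\kappa(z)\big)^{-1},\qquad \kappa(z)=\int t(y)g(y,z)\dd y\in\Cp.
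\]
Here $\int b(x,y)\dd y$ is unbounded, and $g(x,z)\to0$ as $x\to0$. Thus $\cB$ does not preserve $\mathbb{L}_\infty$, and $\im g$ is not bounded away from zero. Lemma \ref{unique} requires neither property.

\subsection{Volterra-type processes}

For $\mathbf{k}\in\Z^2$, let $X_{\mathbf k}=\sum_{\mathbf u,\mathbf v\in\Z^2}a_{\mathbf u,\mathbf v}\,\xi_{\mathbf k-\mathbf u}\xi_{\mathbf k-\mathbf v}$. Assume that the coefficients are real and square summable, with $a_{\mathbf u,\mathbf v}=a_{\mathbf v,\mathbf u}$ and $a_{\mathbf u,\mathbf u}=0$. Then $\gamma_{\mathbf k}=2\sum_{\mathbf u,\mathbf v}a_{\mathbf u,\mathbf v}a_{\mathbf u+\mathbf k,\mathbf v+\mathbf k}$, and Parseval's identity gives
\[
b(x,y)=2\sum_{\mathbf w\in\Z^2}\Big|\sum_{\mathbf u\in\Z^2}a_{\mathbf u,\mathbf u+\mathbf w}\,e(u_1x+u_2y)\Big|^2.
\]
Theorem \ref{second} applies with this density. So does Theorem \ref{main}, provided that $a_{\mathbf u,\mathbf v}$ is unchanged when the two coordinates are exchanged in both $\mathbf u$ and $\mathbf v$.

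\end{document}
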